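# A SHORT CONVERGENCE PROOF FOR HOFKES' SIMPLICIAL ALGORITHM ON $S^n\times R^m_+$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence and accuracy theorems of Hofkes (1988) for her simplicial algorithm on $S^n\times R^m_+$. As in her paper, the function is continuous and satisfies Walras' law, the pivot steps are nondegenerate, and the mesh size is sufficiently small. Her convergence condition is weakened to a sign condition on the upper faces of a box containing the starting point. The proof runs the algorithm on the integer lattice and derives both boundedness and accuracy from one estimate.

## 1. Introduction

Simplicial algorithms approximate an economic equilibrium by following a path of adjacent simplices. They go back to Scarf (1967). Van der Laan and Talman (1979) let the dimension of the simplices vary, so that the path can be restarted, and Doup and Talman (1987) introduced the V-triangulation for this purpose.

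When activity levels are unknowns as well as prices, the domain is the unbounded set $S^n\times R^m_+$. Hofkes (1988) combined the V-triangulation with the K-triangulation of Freudenthal (1942) into the VK-triangulation of this set. Her main result, consisting of her theorems 4.5 and 4.6, is that under a convergence condition and nondegeneracy the path in a fine triangulation stays bounded and ends at an approximate solution. Her argument cuts the domain into regions indexed by subsets and permutations, and uses five lemmas to follow the path within and between these regions. Boundedness and accuracy then come from separate computations.

In this paper we prove the same result, for the same algorithm, without the regions. All vertices of the VK-triangulation are given by one formula $\varphi(a)$, where $a$ is an integer vector. We follow the path in terms of $a$, where one elementary lemma covers every kind of step. We never need to know that the images under $\varphi$ form a triangulation, or even that $\varphi$ is injective. Boundedness and accuracy both follow from one weighted average. No result of Hofkes' paper is used.

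Several ingredients are classical. The argument that the path cannot return to an earlier position is due to Lemke and Howson (1964). Slack indices are treated as extra vertices by Scarf (1967), and Freund (1984) gives a general combinatorial theory of variable dimension paths along these lines. Our rooms and doors are modelled on the account of Scarf's argument in Ivanov (2019). The formula for $\varphi$ is a level set sum of the kind used by Lovász (1983). The idea of confining the path by Walras' law is Hofkes' own. What we add is the lattice description of her algorithm, the common estimate, and the weaker convergence condition.

Section 2 states the problem and section 3 introduces the lattice coordinates. Section 4 proves the two theorems and ends by matching our steps with those of Hofkes.

## 2. The problem

Let $N=n+m+1$, $I=\{1,\dots,n+1\}$, $J=\{n+2,\dots,N\}$ and $I_N=I\cup J$. We write

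$$W=S^n\times R^m_+=\Big\{w\in R^N_+ \;\Big|\; \sum_{i\in I}w_i=1\Big\}.$$

The $h$-th unit vector is $e(h)$. Furthermore, $e(T)=\sum_{h\in T}e(h)$ and $e=e(I_N)$. Distances are measured in the maximum norm.

Throughout, $v:W\to R^N$ is continuous and satisfies Walras' law: $w\cdot v(w)=0$ for all $w\in W$. The nonlinear complementarity problem asks for a point $w$ with $v(w)\le0$. At such a point $v_h(w)=0$ whenever $w_h>0$.

A *box* is a set $B=\{w\in W\mid w_j\le b_j,\ j\in J\}$ with all $b_j>0$. Our convergence condition is that, for every $j\in J$,

$$v_j(w)<0\quad\text{whenever } w\in B \text{ and } w_j=b_j. \tag{2.1}$$

Hofkes assumes that there are $\psi>0$ and $y_j^{\max}>0$ such that $v_j(w)<-\psi$ whenever $w_j>y_j^{\max}$. By continuity, her assumption gives (2.1) for every box with $b_j\ge y_j^{\max}$ for all $j$.

## 3. The VK-triangulation in lattice coordinates

Fix a starting point $\bar w\in W$, an integer $M\ge1$ and step lengths $d_j>0$, $j\in J$. For each nonempty $K\subset I$ choose a point $c(K)\in W$ whose coordinates outside $K$ are zero, and put $c(\emptyset)=\bar w$.

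Hofkes' choice is as follows. Her grid size is $1/M$, and $c(K)$ is a relative projection of the starting price vector on the face of $S^n$ spanned by $K$. She takes $d_j=\bar w_j$, which must be positive for her simplices to have the stated dimension.

**Definition 3.1**

Let $\Lambda=\{a\in Z^N_+\mid a_i\le M,\ i\in I\}$. For $a\in\Lambda$ put

$$\varphi(a)=\frac1M\sum_{l=1}^{M}c\big(\{i\in I\mid a_i\ge l\}\big)+\frac1M\sum_{j\in J}a_jd_j\,e(j).$$

Clearly $\varphi(a)\in W$, $\varphi(0)=\bar w$, and $\varphi_j(a)\ge a_jd_j/M$ for $j\in J$. If $a_h=0$, only the empty level sets contribute to coordinate $h$. Hence

$$\varphi_h(a)=\Big(1-\frac1M\max_{i\in I}a_i\Big)\bar w_h\qquad\text{if } a_h=0. \tag{3.1}$$

**Definition 3.2**

A *cell* is a pair $(C,H)$, where

- $C\subset\Lambda$ is a chain in the componentwise order, any two points of which differ by at most 1 in each coordinate;
- $H\subset I_N$, and $a_h=0$ for all $a\in C$ and $h\in H$.

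The points $\varphi(a)$, $a\in C$, are the *vertices* of the cell. A cell is a *room* if $|C|+|H|=N+1$ and $H\ne\emptyset$. It is a *door* if $|C|+|H|=N$. The doors of a room are obtained by deleting one element from $C$ or from $H$. A door is *terminal* if $\varphi_h(a)=0$ for all $a\in C$ and $h\in H$.

The *mesh size* is the supremum of the distances between two vertices of the same room. Raising one coordinate of $a$ by 1 changes only one term of $\varphi(a)$. So the mesh size is at most $N\max_{j\in J}\{1,\bar w_j,d_j\}/M$, which tends to zero as $M$ grows.

**Lemma 3.3**

A door which is not terminal belongs to exactly two rooms.

**Proof**

Let $(C,H)$ be such a door. Then $C$ and $H$ are nonempty. Let $a^1,\dots,a^t$ be the points of $C$ in increasing order and let $T=I_N\setminus H$, so that $|T|=t$. By (3.1) we have $a^1_i<M$ for all $i\in I$, since otherwise the door would be terminal. Hence $a^{t+1}=a^1+e(T)$ lies in $\Lambda$.

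Write $a^{k+1}-a^k=e(U_k)$ for $k=1,\dots,t$. The $t$ sets $U_k$ are disjoint, their union is $T$, and only $U_t$ can be empty. To obtain a room we must add a point to $C$ or an index to $H$. There are two cases.

(i) $U_t$ is empty. Then one set $U_k$ is a pair $\{h,h'\}$ and the other nonempty sets are singletons. Since $a^t=a^1+e(T)$, no index can be added to $H$, and no point can be added below $a^1$ or above $a^t$. The two possibilities are to insert $a^k+e(h)$ or $a^k+e(h')$.

(ii) All $U_k$ are singletons, say $U_t=\{h\}$. Then no point fits between two points of $C$, and $h$ is the only coordinate in $T$ which is constant on $C$. One possibility is to add $a^t+e(h)$ at the top. The other is to add $a^1-e(h)$ at the bottom if $a^1_h>0$, or to add $h$ to $H$ if $a^1_h=0$. □

The rest of this section serves only to identify the rooms with Hofkes' simplices. Let $(C,H)$ be a room, $T=I_N\setminus H$ and $t=|T|\le n+m$. The $t+1$ points of $C$ must be

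$$a^1=a,\qquad a^{k+1}=a^k+e(\pi_k),\quad k=1,\dots,t,$$

for some ordering $\pi$ of $T$. Here $a\in Z^N_+$ vanishes outside $T$ and $a_i\le M-1$ for $i\in I$. Conversely, every such pair $(a,\pi)$ gives a room.

List $T\cap I$ as $\gamma_1,\gamma_2,\dots$ by decreasing $a_i$, breaking ties in the order of $\pi$. (This tie rule is implicit in Hofkes' requirement that a simplex lies in the region belonging to $\gamma$.) Put $K_r=\{\gamma_1,\dots,\gamma_r\}$ and $K_0=\emptyset$, and let

$$q(\gamma_r)=c(K_r)-c(K_{r-1}),\qquad q(j)=d_je(j)\quad (j\in J).$$

Every level set $\{i\in I\mid a^k_i\ge l\}$ is one of the $K_r$, and $c(K_r)=\bar w+q(\gamma_1)+\dots+q(\gamma_r)$. Averaging over $l$ gives

$$\varphi(a^k)=\bar w+\frac1M\sum_{h\in T}a^k_h\,q(h),\qquad k=1,\dots,t+1.$$

This is Hofkes' definition of the vertices of her simplex $\sigma(w^1,\pi(T))$ with $w^1=\varphi(a)$. So, with her choice of $c$ and $d$, the rooms are exactly her $t$-simplices together with their index sets $T$, and the mesh sizes agree.

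## 4. The algorithm

**Definition 4.1**

Let $w^1,\dots,w^r\in W$ and $H\subset I_N$. These data are *feasible* if the system

$$\sum_{k=1}^r\lambda_kv(w^k)+\mu=\beta e,\qquad \sum_{k=1}^r\lambda_k=1,\qquad \lambda\ge0,\quad\mu\ge0,\quad \mu_h=0\ \ (h\notin H) \tag{4.1}$$

has a solution $(\lambda,\mu,\beta)$. They are *complete* if, in addition, $w^k_h=0$ for all $k$ and all $h\in H$. For a cell $(C,H)$ we apply these terms to the points $\varphi(a)$, $a\in C$, and the set $H$.

This is Hofkes' linear system with $T=I_N\setminus H$. A feasible door has at least one vertex, and it is complete precisely when it is terminal. A door of a room is feasible precisely when the variable of the deleted element is zero in some solution for the room.

The only room with $H=I_N$ is the *starting room* $R_0=(\{0\},I_N)$. The following assumption is contained in those of Hofkes. For $R_0$ it says that $\max_h v_h(\bar w)$ is attained at only one index.

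**Nondegeneracy Assumption**

In every solution of (4.1) for a room, at most one of the variables $\lambda_k$ and $\mu_h$, $h\in H$, is zero.

**Lemma 4.2**

Under the nondegeneracy assumption, $R_0$ has exactly one feasible door, and every other feasible room has exactly two.

**Proof**

For $R_0$ the solutions are $\lambda_1=1$, $\mu=\beta e-v(\bar w)$ with $\beta\ge\max_hv_h(\bar w)$. Only the $\mu_h$ with the maximizing index can vanish, and it does.

For any other feasible room, (4.1) has $N+1$ equations in $N+2$ unknowns. Its solution set is a polytope, because $\lambda$ is bounded, a row $h\notin H$ then bounds $\beta$, and the other rows bound $\mu$. At an extreme point $N+2$ independent constraints are tight, and at most one of them is a sign constraint. So the equations define a line. At each extreme point exactly one of the $\lambda_k$ and $\mu_h$, $h\in H$, vanishes, and this variable is not constant on the line. The polytope is therefore a segment of positive length, with different variables vanishing at its two ends. The remaining $\lambda_k$ and $\mu_h$, $h\in H$, are positive on the whole segment. □

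**Definition 4.3**

The *algorithm* leaves $R_0$ through its feasible door. Whenever it reaches a terminal door, it stops. At any other door it passes to the second room of that door, which is again feasible, and leaves this room through its other feasible door.

Passing from one end of the segment in lemma 4.2 to the other is a linear programming pivot step. The next lemma is the only estimate that we need.

**Lemma 4.4**

Let $(\lambda,\mu,\beta)$ solve (4.1), and let $w\in W$ satisfy $\|v(w)-v(w^k)\|<\epsilon$ for all $k$. Then

$$|v_h(w)+\mu_h-\beta|<\epsilon\quad(h\in I_N),\qquad\qquad \Big|\frac{w\cdot\mu}{w\cdot e}-\beta\Big|<\epsilon .$$

In particular, $\beta>-\epsilon$.

**Proof**

The first inequality holds because $\beta-\mu_h$ is a convex combination of the numbers $v_h(w^k)$. Average it over $h$ with weights $w_h/(w\cdot e)$. The terms $v_h(w)$ cancel by Walras' law, which gives the second inequality. Finally, $w\cdot\mu\ge0$. □

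For a box $B$ and $\epsilon>0$, choose $\delta(B,\epsilon)>0$ such that

$$\|v(w)-v(w')\|<\epsilon\quad\text{if } w\in B,\ w'\in W,\ \|w-w'\|<\delta(B,\epsilon).$$

This is possible because $v$ is uniformly continuous on a compact neighbourhood of $B$ in $W$.

**Theorem 4.5**

Let the box $B$ satisfy (2.1). There is a $\delta>0$, depending only on $v$ and $B$, with the following property. If $\bar w\in B$, the mesh size is less than $\delta$, and the nondegeneracy assumption holds, then all vertices visited by the algorithm lie in $B$, and the algorithm stops after finitely many steps at a complete door.

**Proof**

By (2.1) and compactness there is a $\psi>0$ such that $v_j(w)\le-\psi$ whenever $j\in J$, $w\in B$ and $w_j=b_j$. Take $\delta=\delta(B,\psi/2)$.

We claim that a feasible room $(C,H)$ with one vertex in $B$ has all its vertices in $B$. Otherwise, the segment from that vertex to a vertex $w'\notin B$ leaves $B$ at a point $w\in B$ with $w_j=b_j<w'_j$ for some $j\in J$. If $j\in H$, then (3.1) would give $w'_j\le\bar w_j\le b_j$. So $j\notin H$ and $\mu_j=0$. Since $w$ is at distance less than $\delta$ from every vertex of the room, lemma 4.4 yields

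$$v_j(w)>\beta-\psi/2>-\psi.$$

This contradiction proves the claim.

The vertex of $R_0$ lies in $B$, and consecutive rooms share a vertex. Hence all vertices visited lie in $B$. For these vertices $a_j\le Mb_j/d_j$, $j\in J$, so only finitely many rooms can be visited.

Consider the graph in which each feasible room is joined to its feasible doors. By lemmas 3.3 and 4.2, the algorithm starts at a node of degree one and passes, without turning back, through nodes of degree two. It cannot visit a node twice, since the first node to be repeated would have one neighbour too many. So it stops, and it can only stop at a feasible terminal door. □

**Theorem 4.6**

Let $B$ be any box and $\epsilon>0$. Let $w^1,\dots,w^r$ and $H$ be complete, with solution $(\lambda,\mu,\beta)$, and suppose that the convex hull $\sigma$ of the $w^k$ has diameter less than $\delta(B,\epsilon)$. Then every $w\in\sigma\cap B$ satisfies

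$$|\beta|<\epsilon,\qquad \beta-\epsilon<v_h(w)<\beta+\epsilon\ \text{ if } w_h>0,\qquad v_h(w)<\beta+\epsilon\ \text{ if } w_h=0.$$

**Proof**

By completeness $w_h\mu_h=0$ for every $h$. So the second inequality of lemma 4.4 reads $|\beta|<\epsilon$. The first gives the remaining assertions, since $\mu_h\ge0$, with $\mu_h=0$ if $w_h>0$. □

To obtain Hofkes' theorems 4.5 and 4.6, take $b_j=y_j^{\max}+\chi$ with her margin $\chi>0$. We may even take $\chi=0$. Her confinement statement presupposes that the starting point lies in this box. For any other starting point, take $b_j=\max\{y_j^{\max},\bar w_j\}$.

Thus, under her convergence assumption and nondegeneracy, and with mesh size less than $\min\{\delta,\delta(B,\epsilon)\}$, the algorithm stays in $B$ and terminates. Every point $w$ of the final simplex satisfies $v_h(w)<2\epsilon$ for all $h$, and $|v_h(w)|<2\epsilon$ whenever $w_h>0$.

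It remains to record that, with her choice of $c$ and $d$, definition 4.3 is Hofkes' algorithm step for step. Her pivot steps are those of lemma 4.2. For a nonterminal door of the room $(a,\pi)$, table 4.7 lists the second room given by lemma 3.3, next to the rule by which she makes the same move.

**Table 4.7** The steps of the algorithm

| deleted element | second room | rule in Hofkes (1988) |
|---|---|---|
| $a^1$ | $a+e(\pi_1)$, $(\pi_2,\dots,\pi_t,\pi_1)$ | table 3.6 |
| $a^r$, $1<r<t+1$ | $a$, $\pi$ with $\pi_{r-1}$ and $\pi_r$ interchanged | table 3.6, lemma 3.9 |
| $a^{t+1}$, with $a_{\pi_t}>0$ | $a-e(\pi_t)$, $(\pi_t,\pi_1,\dots,\pi_{t-1})$ | table 3.6 |
| $a^{t+1}$, with $a_{\pi_t}=0$ | $a$, $(\pi_1,\dots,\pi_{t-1})$ | lemma 3.10, step 4 |
| $s\in H$ | $a$, $(\pi_1,\dots,\pi_t,s)$ | lemma 4.3, steps 0 and 3 |

The stopping rules agree as well. By (3.1), a feasible door $(C,H)$ is terminal in exactly two situations.

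- We have $\bar w_h=0$ for all $h\in H$, which includes the case $H=\emptyset$. Along the path this can first happen only when an index is deleted from $H$, and she tests for it in steps 0 and 3.
- The lowest point of $C$ has a coordinate in $I$ equal to $M$. This happens exactly when $a^1$ is deleted from a room with $\pi_1=\gamma_1$ and $a_{\pi_1}=M-1$, which is her test in step 2.
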